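\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approaching Stationary Points via the Second-Order SAV-E Scheme:\\
A Relaxation Weight near One Replaces Ratio Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive relaxed SF-SAV-E scheme is a linear time discretization of second-order flows. For the Ginzburg--Landau model, and for the conserved Swift--Hohenberg model on nonresonant boxes, Chen, Liu, Xie, and Yuan proved subsequential convergence to a stationary point under a ratio-control hypothesis on the computed sequence. We replace this hypothesis by a condition on one input parameter. For the same models, any initial data, and any positive lower and upper bounds on the time step, the whole sequence approaches the set of stationary points in the energy norm whenever the relaxation weight $\vartheta$ lies in $[\vartheta_0,1)$. The threshold $\vartheta_0<1$ depends only on the other inputs. With convergent damping, eventually constant steps, and an invertibility condition at one cluster point, the sequence has a single limit. Some restriction on $\vartheta$ is necessary: for every $\vartheta<1$ we construct Ginzburg--Landau runs that converge to a nonstationary state.
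\end{abstract}

\noindent\textbf{Key words.} second-order flow, scalar auxiliary variable, relaxation, stationary point, Ginzburg--Landau energy, conserved Swift--Hohenberg model

\smallskip
\noindent\textbf{MSC codes.} 65M12, 65K10, 35L71, 35B40

\section{Introduction}\label{sec:intro}

Equilibria in phase-field theory and pattern formation are stationary points of energies
\begin{equation}\label{eq:E}
E(u)=\frac12\ip{\cL u}{u}+\int_\Omega F(u)\,d\mathbf x,
\end{equation}
with a non-negative elliptic operator $\cL$ and a nonconvex potential $F$. One way to compute them is to follow the second-order flow
\begin{equation}\label{eq:flow}
\partial_{tt}u+\eta(t)\partial_tu=-\cG E'(u)
\end{equation}
with large time steps. Here $\cG$ is a mobility operator, and the damping is typically constant or of the form $\alpha/t$. Convex-splitting discretizations of \eqref{eq:flow} converge along subsequences to stationary points \cite{CDILX}, but each step is a nonlinear problem.

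The scalar auxiliary variable (SAV) method \cite{SXY} leads to linear schemes. Its classical form can have spurious steady states \cite{BPA}, so Liu, Shen, and Zhang \cite{LSZ} attached the auxiliary variable to the full energy, $r\approx\sqrt{E(u)+C}$, and added the relaxation step of \cite{JZZ}. Chen, Liu, Xie, and Yuan \cite{CLXY} carried this construction over to \eqref{eq:flow}. Their SF-SAV-E scheme replaces the force $E'(u^n)$ by $a^nE'(u^n)$, where $a^n$ is the ratio of the auxiliary variable to its reference value. For the Ginzburg--Landau (GL) and conserved Swift--Hohenberg (CSH) models, they showed that a subsequence converges to a stationary point if
\begin{equation}\label{eq:ratio}
\delta\le a^n\le2-\delta\qquad\text{for some $\delta>0$ and all large $n$.}
\end{equation}
This ratio-control hypothesis concerns the entire tail of the computed sequence. It is supported in \cite{CLXY} by experiments, and even the boundedness of $E(u^n)$ is deduced from it.

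The same difficulty appears for related finite-dimensional optimizers. Lower bounds for the auxiliary variable, or convergence, are obtained in \cite{LT,LNTY,SFM} by restricting the step size. The momentum method of \cite{ZZL} converges locally near nondegenerate minima under a stability condition, while its global stationarity result again assumes a lower bound for the ratio.

In this paper, we analyze the algorithm of \cite{CLXY}, unchanged, without assuming \eqref{eq:ratio}. The decisive input is the relaxation weight $\vartheta\in[0,1)$, the fraction of the dissipation that may be returned to the auxiliary variable. Our setting, Assumption~\ref{ass}, includes every case in the convergence theorems of \cite{CLXY}, and the step bounds $0<\tau_{\min}\le\tau_{\max}$ are arbitrary. We show that the original energy is bounded for every $\vartheta>0$ (Lemma~\ref{lem:bound}). If $\vartheta$ exceeds a threshold $\vartheta_0<1$ determined by the other inputs, then the iterates are relatively compact in the energy space, the residual tends to zero along the whole sequence, and every cluster point is stationary (Theorem~\ref{thm:main}). Under further conditions the limit is unique (Theorem~\ref{thm:single}). For the GL model with interface width $\varepsilon$, it suffices to add convergent damping, a fixed step $\tau\le\varepsilon$, and an explicit lower bound on $C$. Finally, no single value of $\vartheta$ works for all inputs (Theorem~\ref{thm:stall}).

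The proofs compare $r$ with $\sqrt{E+C}$ by Taylor expansion, as in \cite{LT,LNTY}. The additional observation is that, once the modified energy is small, relaxation closes the gap between the two quantities about $(1-\vartheta)^{-1}$ times faster than the square root of the modified energy decreases. For periodic or Neumann GL problems with vanishing damping, the dissipation does not control the mean velocity. There we add position--velocity cross terms to the gap, in the spirit of classical Lyapunov functionals for damped systems \cite{HJ} and of the modified Hamiltonian of the symplectic Euler method \cite{HLW}. Uniqueness of the limit uses the \L ojasiewicz--Simon method, applied earlier to time discretizations in, e.g., \cite{AMPV}.

Section~\ref{sec:scheme} recalls the scheme and collects one-step estimates. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:example} the counterexample, and Section~\ref{sec:concl} a summary. The two longer proofs are given in the appendices.

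\section{The SF-SAV-E scheme for second-order flows}\label{sec:scheme}

In this section, we fix the models, write the scheme in weak form, and derive estimates that hold for every $\vartheta\in[0,1)$.

\subsection{The GL and CSH models}
Let $d\le3$ and $f=F'$. For the GL model,
\[
\cL=-\Delta,\qquad \cG=I,\qquad F(x)=\frac{(x^2-1)^2}{4\varepsilon^2}.
\]
The set $\Omega\subset\mathbb R^d$ is a periodic box, or a bounded connected $C^{1,1}$ domain with homogeneous Dirichlet or Neumann conditions. The energy space $V$ is $H^1_{\rm per}$, $H^1_0$, or $H^1$, respectively. For the CSH model, $\Omega=[0,L]^d$, $V$ is the zero-mean subspace of $H^2_{\rm per}$, and
\[
\cL=(\Delta+1)^2,\qquad \cG=-\Delta,\qquad F(x)=\frac{x^4}4-\frac{\sigma x^2}2,\qquad\sigma>0.
\]
The box is called nonresonant if $L\notin\{2\pi|\mathbf k|:\mathbf k\in\mathbb Z^d\}$.

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $V$ and $V'$, and $\|w\|_{\cG^{-1}}^2=\ip{\cG^{-1}w}{w}$. A point $u\in V$ is stationary if $E'(u)=0$ in $V'$. In both models, $\cL+\cG^{-1}:V\to V'$ is coercive, and $V$ embeds continuously in $L^6$ and compactly in $L^4$. We also use the fact that an $H^1$ function on $\Omega$ taking finitely many values is constant.

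\subsection{The adaptive relaxed scheme}
Fix $C>0$ with $\inf_VE+C>0$, and put $R(u)=\sqrt{E(u)+C}$ and $R_n=R(u^n)$. Take $u^0\in V$, $v^0\in L^2$ (of zero mean for CSH), and $r^0=R_0$. The parameters satisfy $0<\tau_{\min}\le\tau_0\le\tau_{\max}$, $\rho>1$, and $I_{\rm thr}\in(0,1)$. With $I^n=r^n/R_n$, the next step is
\begin{equation}\label{eq:step}
\tau_{n+1}=\begin{cases}\max\{I^n\tau_n,\tau_{\min}\},&I^n<I_{\rm thr},\\
\min\{\rho\tau_n,\tau_{\max}\},&I^n\ge I_{\rm thr}.\end{cases}
\end{equation}
The damping coefficients are arbitrary numbers $\eta^n\in[0,\eta_{\max}]$. This includes constant damping and $\eta^n=\alpha/t^n$, where $t^n=\tau_1+\dots+\tau_n$. With the stabilizer $\cG\cL$ used in \cite{CLXY}, the update is
\begin{align}
&p^{n+1}:=u^{n+1}-u^n=\tau_{n+1}v^{n+1},\qquad
\tilde r^{n+1}=r^n+\beta_n,\qquad\beta_n:=\ip{R'(u^n)}{p^{n+1}},\label{eq:s1}\\
&\cG^{-1}\bigl(v^{n+1}-v^n+\tau_{n+1}\eta^{n+1}v^{n+1}\bigr)+\tau_{n+1}\cL p^{n+1}
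=-2\tau_{n+1}\tilde r^{n+1}R'(u^n)\quad\text{in }V'.\label{eq:s2}
\end{align}
Eliminating $\tilde r^{n+1}$ gives a coercive linear problem for $v^{n+1}$. The right-hand side of \eqref{eq:s2} equals $-\tau_{n+1}a^nE'(u^n)$, where $a^n=\tilde r^{n+1}/R_n$. Define
\begin{align*}
D_n&=\tau_{n+1}\eta^{n+1}\|v^{n+1}\|_{\cG^{-1}}^2+\ip{\cL p^{n+1}}{p^{n+1}}+\tfrac12\|v^{n+1}-v^n\|_{\cG^{-1}}^2,\\
\hat r_n&=\bigl((\tilde r^{n+1})^2+\beta_n^2+\vartheta D_n\bigr)^{1/2},\qquad
s_n=\bigl((r^n)^2+\tfrac12\|v^n\|_{\cG^{-1}}^2\bigr)^{1/2}.
\end{align*}
Thus $s_n^2$ is the modified energy. The relaxation step of \cite{CLXY} sets $r^{n+1}=\xi\tilde r^{n+1}+(1-\xi)R_{n+1}$. Here $\xi=1$ if $\tilde r^{n+1}\ge R_{n+1}$, and $\xi=\max\{0,(R_{n+1}-\hat r_n)/(R_{n+1}-\tilde r^{n+1})\}$ otherwise. Equivalently,
\begin{equation}\label{eq:s3}
r^{n+1}=\max\bigl\{\tilde r^{n+1},\min\{R_{n+1},\hat r_n\}\bigr\}.
\end{equation}

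The following assumption is in force throughout the paper.

\begin{assumption}[Damping and boundary conditions]\label{ass}
One of the following holds.
\begin{itemize}
\item[(C)] \emph{Coercive case.} There is $\eta_{\min}\ge0$ such that $\eta^n\ge\eta_{\min}$ for all $n$ and $\cL+\eta_{\min}\cG^{-1}$ is coercive on $V$.
\item[(D)] \emph{Degenerate case.} The model is GL with periodic or Neumann conditions.
\end{itemize}
\end{assumption}

Case (C) holds with $\eta_{\min}=0$ for Dirichlet GL and nonresonant CSH, and it holds for every model when $\eta_{\min}>0$. Only resonant CSH with $\inf_n\eta^n=0$ is excluded.

We denote the mean of $w$ by $\bar w$. In case (D), we normalize the measure on $\Omega$ to have mass one. This divides $E$, $C$, and $(r^n)^2$ by $|\Omega|$ and leaves $u^n$, $v^n$, and $a^n$ unchanged.

By \emph{the data} we mean the model, the numbers $C,\tau_{\min},\tau_{\max},I_{\rm thr},\eta_{\min},\eta_{\max}$, and an upper bound for $s_0$. Unless stated otherwise, $c$ and $K$ are positive constants depending only on the data. In particular, they do not depend on $n$ or $\vartheta$.

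\subsection{Basic estimates}
Part (i) below is the stability result of \cite[Theorem 2.1]{CLXY}.

\begin{proposition}[One-step estimates]\label{prop:step}
The following statements hold.
\begin{itemize}
\item[(i)] $(\tilde r^{n+1})^2+\beta_n^2+D_n+\frac12\|v^{n+1}\|_{\cG^{-1}}^2=s_n^2$ and $s_{n+1}^2\le s_n^2-(1-\vartheta)D_n$.
\item[(ii)] Either $r^{n+1}\ge R_{n+1}$, or $r^{n+1}=\hat r_n$ and $s_{n+1}^2=s_n^2-(1-\vartheta)D_n\ge\vartheta s_n^2$.
\item[(iii)] $\|p^{n+1}\|\le Ks_n$ and $|\tilde r^{n+1}|\,\|R'(u^n)\|_*\le K\sqrt{D_n}$. Moreover, $\|p^{n+1}\|^2\le KD_n$ in case {\rm(C)}, and $\|p^{n+1}-\bar p^{n+1}\|^2\le KD_n$ in case {\rm(D)}.
\item[(iv)] If $s_n/R_n<\min\{I_{\rm thr},\tau_{\min}/\tau_{\max}\}$, then $\tau_{n+1}=\tau_{\min}$.
\end{itemize}
\end{proposition}

\begin{proof}
Test \eqref{eq:s2} with $v^{n+1}$ and use $2\tilde r^{n+1}\beta_n=(\tilde r^{n+1})^2+\beta_n^2-(r^n)^2$ to obtain the identity in (i). By \eqref{eq:s3}, $0\le r^{n+1}\le\hat r_n$, and $r^{n+1}=\hat r_n$ unless $r^{n+1}\ge R_{n+1}$. This gives (i) and (ii). Part (iii) follows from (i), \eqref{eq:s2}, coercivity, and the Poincar\'e inequality. Part (iv) follows from \eqref{eq:step} and $r^n\le s_n$.
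\end{proof}

In particular, $s_n$ decreases to a limit $s_\infty\ge0$, and $s_n>0$ for all $n$ when $\vartheta>0$.

\begin{proposition}[Growth of the square-root energy]\label{prop:growth}
For $u\in V$ and $j=1,2,3$,
\begin{equation}\label{eq:growth}
\|u\|+\|u\|_{L^4}^2\le KR(u),\qquad\|R^{(j)}(u)\|\le KR(u)^{1-j/2},
\end{equation}
where derivatives are measured as multilinear forms on $V$. On the segment $[u^n,u^{n+1}]$ we have $cR_n\le R\le KR_n$. With $\ell_n:=R_{n+1}-R_n-\beta_n$,
\begin{equation}\label{eq:ell}
|\ell_n|\le K\|p^{n+1}\|^2,\qquad|R_{n+1}-R_n|\le Ks_n.
\end{equation}
\end{proposition}

\begin{proof}
The first bound follows from $F(x)\ge cx^4-K$ and $\inf R>0$. H\"older's inequality then gives $\|E^{(j)}(u)\|\le KR(u)^{2-j/2}$, and differentiating $R^2=E+C$ gives the second bound. Hence $\sqrt R$ is Lipschitz on $V$. As $\|p^{n+1}\|\le K$, this proves the statement about the segment. Taylor's formula and $|\beta_n|\le s_n$ yield \eqref{eq:ell}.
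\end{proof}

\section{Convergence to stationary points}\label{sec:conv}

We first bound the original energy from above, then bound the modified energy from below, and finally pass to the limit.

Within a single step, we omit the index $n$ and mark the index $n+1$ by a superscript $+$. The symbols $p,\tilde r,\tau,\eta$ stand for $p^{n+1},\tilde r^{n+1},\tau_{n+1},\eta^{n+1}$. The quantities $X=\hat r-\tilde r$ and $Y=\hat r+\beta$ are non-negative. From the definition of $\hat r$ and $|\tilde r|+|\beta|\le\sqrt2\,\hat r$,
\begin{equation}\label{eq:XY}
2\hat rX\ge\beta^2+\vartheta D,\qquad2\hat rY\ge\tilde r^2+\vartheta D,\qquad X+Y\ge\tfrac12\hat r.
\end{equation}
For a functional $\Psi$, we consider the corrected gap $G_n=R_n-r^n-\tau_{\min}\bar v^n\Psi(u^n)$. If $r^+=\hat r$ and $\tau=\tau_{\min}$, then $r^+-r=\beta+X$, so
\begin{equation}\label{eq:gap}
G^+-G=-X+\ell-\bar p\,(\Psi^+-\Psi)-\tau\Psi\omega,\qquad\omega:=\bar v^+-\bar v.
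\end{equation}
In case (C) we always take $\Psi=0$. In case (D) we use $b(u)=\ip{R'(u)}{1}$ and the truncation $[x]_y=\max\{-y,\min\{x,y\}\}$, $y\ge0$, which is $1$-Lipschitz in each variable.

\subsection{An original-energy bound}

\begin{lemma}[Original-energy bound without ratio control]\label{lem:bound}
Let $0<\vartheta_1<1$. There is a constant $K$, depending only on the data and $\vartheta_1$, such that $\sup_nR_n\le K$ for every $\vartheta\in[\vartheta_1,1)$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\vartheta_1$. Consider a step at which $R=R_n$ is large. By \eqref{eq:ell}, $R^+>s_0\ge r^+$, so Proposition~\ref{prop:step} gives $r^+=\hat r$ and $\tau=\tau_{\min}$. By \eqref{eq:XY},
\begin{equation}\label{eq:RD}
\sqrt{RD}\le K\sqrt{\hat r\,RY}.
\end{equation}

We first estimate the quadratic part of the energy. Let $Z(u)=\ip{E'(u)}{u}/R(u)$. Since $xf(x)-2F(x)$ is bounded below, $Z\ge R$ when $R$ is large. Also $Z=4R-Q/R$, where $Q(u)=4R(u)^2-\ip{E'(u)}{u}$ is a continuous polynomial of degree two on $V$. By \eqref{eq:growth}, $|Q|\le KR^2$ and $|Q^+-Q|\le KR$. Together with \eqref{eq:ell}, this gives $|Z|\le KR$ and $|Z^+-Z|\le K$. Testing \eqref{eq:s2} with $u$ and using $\|u\|_{\cG^{-1}}\le K\sqrt R$, we get
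\[
\ip{\cL p}{u}\le-\tilde rZ+K\sqrt{RD}.
\]
Set $U_n=\frac12\ip{\cL u^n}{u^n}-r^nZ(u^n)$. Since $\tilde r+r^+-r=Y$, we obtain from \eqref{eq:RD}
\begin{equation}\label{eq:U}
U^+-U\le-YZ+K\sqrt{RD}+\tfrac12D+\hat r|Z^+-Z|\le-\tfrac12RY+K_1\hat r.
\end{equation}
Moreover, $U_n\ge-K_2R_n$ for all $n$.

We next show that for each large $T$, a suitable $\Psi$ gives
\begin{equation}\label{eq:GT}
G^+-G\le-\tfrac12\hat r+KT^{-1}(\hat r+RY)\qquad\text{if }R\ge T^4,
\end{equation}
with $K$ independent of $T$. In case (C), this follows from \eqref{eq:gap}, $-X\le-\frac12\hat r+Y$, and $\ell\le KD\le KY$.

In case (D), take $\Psi(u)=\frac12[b(u)]_{2T}+\bar u/T$. The trapezoidal rule and Proposition~\ref{prop:growth} give
\[
\ell\le\tfrac12\ip{R'(u^+)-R'(u)}{p}+KR^{-1/2}\|p\|^3
\le\tfrac12\bar p(b^+-b)+K\sqrt D+KR^{-1/2}\bar p^2.
\]
For large $T$, the last term is at most $\bar p^2/T$, and $|b^+-b|\le K\le T$. Therefore
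\[
\ell-\bar p(\Psi^+-\Psi)\le J+K\sqrt D,\qquad
J:=\tfrac12\bar p\,\bigl(b^+-b-[b^+]_{2T}+[b]_{2T}\bigr).
\]
If $|b|\le T$, then $J=0$. Otherwise, $b\bar p=\beta-\ip{R'(u)}{p-\bar p}$ gives
\[
J\le K|\bar p|\le KT^{-1}|b\bar p|\le KT^{-1}(\hat r+\sqrt{RD}).
\]
Finally, $\sqrt D+|\Psi\omega|\le K(T+\sqrt R/T)\sqrt D\le KT^{-1}\sqrt{RD}$. Now \eqref{eq:GT} follows from \eqref{eq:XY}--\eqref{eq:RD}.

Put $W_n=U_n+MG_n$ with $M=\max\{4K_1,K_2+1\}$, and then fix $T$ large. By \eqref{eq:U} and \eqref{eq:GT}, $W_{n+1}\le W_n$ whenever $R_n\ge T^4$. If $R_n<T^4$, then $R_{n+1}\le K$ by \eqref{eq:ell}, so $W_{n+1}\le K$. Thus $\sup_nW_n\le K$. Since $W_n\ge R_n-K\sqrt{R_n}-K$, the lemma follows.
\end{proof}

\subsection{A lower bound for the modified energy}
Set $e(u)=R(u)$ in case (C), $e(u)=R(u)-\sqrt C$ in case (D), and $e_n=e(u^n)\ge0$.

\begin{lemma}[Decrease of the gap]\label{lem:gap}
There are $\vartheta_2\in[\frac12,1)$ and $\lambda,c_0,K_0>0$, depending only on the data, with the following property. For $\vartheta\in[\vartheta_2,1)$, there are numbers $g_n$ such that $|g_n-e_n|\le K_0s_n$ for all $n$, and
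\[
g_{n+1}-g_n\le-\frac{c_0}{1-\vartheta}(s_n-s_{n+1})\qquad\text{whenever }s_n\le\lambda e_n.
\]
\end{lemma}

\begin{proof}
Let $s\le\lambda e$. Lemma~\ref{lem:bound} with $\vartheta_1=\frac12$ gives $s\le K\lambda$. For small $\lambda$, \eqref{eq:ell} gives $R^+\ge(\lambda^{-1}-K)s>s\ge r^+$. Hence $r^+=\hat r$, $\tau=\tau_{\min}$, and
\begin{equation}\label{eq:ds}
(1-\vartheta)D=s^2-(s^+)^2\ge s(s-s^+).
\end{equation}
It therefore suffices to construct $g_n$ such that, at these steps,
\begin{equation}\label{eq:goal}
g^+-g\le-c_0D/s.
\end{equation}
In case (C), take $g_n=R_n-r^n$. By \eqref{eq:XY} and \eqref{eq:gap}, $g^+-g\le KD-D/(4s)\le-D/(8s)$ for small $\lambda$. For case (D), see Appendix~\ref{app:gap}.
\end{proof}

\begin{lemma}[Lower bound for the modified energy]\label{lem:lower}
There are $\vartheta_0\in[\frac12,1)$ and $K$, depending only on the data, such that $e_n\le Ks_n$ for all $n$ and all $\vartheta\in[\vartheta_0,1)$.
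\end{lemma}

\begin{proof}
Suppose first that $s_n>\lambda e_n$. If $r^{n+1}\ge R_{n+1}$, then $e_{n+1}\le s_{n+1}$. Otherwise $s_{n+1}^2\ge s_n^2/2$ by Proposition~\ref{prop:step}(ii), while $e_{n+1}\le(\lambda^{-1}+K)s_n$ by \eqref{eq:ell}. In both cases $g_{n+1}\le Ms_{n+1}$, with a constant $M\ge1+K_0$ depending only on the data.

Choose $\vartheta_0\in[\vartheta_2,1)$ with $c_0/(1-\vartheta_0)\ge M$. If $s_n\le\lambda e_n$, Lemma~\ref{lem:gap} gives $g_{n+1}-Ms_{n+1}\le g_n-Ms_n$. Since $e_0\le r^0\le s_0$, we have $g_0\le Ms_0$. By induction, $g_n\le Ms_n$ for all $n$, and so $e_n\le(M+K_0)s_n$.
\end{proof}

\subsection{Convergence for the GL and CSH models}

\begin{proposition}[Behavior when the modified energy has a positive limit]\label{prop:limit}
Let $\vartheta\in[0,1)$. Suppose that $s_\infty>0$ and that $\sup_nR_n<\infty$, the latter being automatic for $\vartheta>0$. Then the following statements hold.
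\begin{itemize}
\item[(i)] The sequence $\{u^n\}$ is relatively compact in $V$. Its cluster points are stationary and form a connected set.
\item[(ii)] $\sum_{n\ge1}\bigl(\|v^n\|^2+\|E'(u^n)\|_*^2+|E(u^{n+1})-E(u^n)|\bigr)<\infty$, and $a^n$ and $I^n$ have a common limit $a_\infty>0$.
\item[(iii)] If $a_\infty<2$ and $\cL u^0\in L^2$, then $\{u^n\}$ is relatively compact in $H^2$ for GL and in $H^4$ for CSH.
\end{itemize}
\end{proposition}

\begin{proof}
Constants here may depend on the sequence. We have $\sum_nD_n<\infty$, so $\sum_n\|p^n\|^2<\infty$ in case (C). In case (D), $p^n-\bar p^n\to0$ in $V$ and $\bar v^{n+1}-\bar v^n\to0$. For fixed $k$, it follows that
\[
\bar u^{n+k}-\bar u^n=\bar v^n(\tau_{n+1}+\dots+\tau_{n+k})+o(1).
\]
The left-hand side is bounded independently of $n$ and $k$, so $\bar v^n\to0$. In both cases $v^n\to0$ in $V$, and hence $r^n\to s_\infty$ and $\tilde r^n\to s_\infty$. Proposition~\ref{prop:step}(iii) now gives $\sum_n\|E'(u^n)\|_*^2<\infty$. The identity
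\[
(\cL+\cG^{-1})u^n=E'(u^n)-f(u^n)+\cG^{-1}u^n
\]
and the compact embedding $V\subset L^4$ give relative compactness. The cluster set is connected because $p^n\to0$. This proves (i).

For (ii), we still need $\sum_n|\bar p^n|^2<\infty$ in case (D). At a stationary point $f'(u)\not\equiv0$, since otherwise $u\equiv\pm1/\sqrt3$, which is not stationary. By (i), $\|f'(u^n)\|_*\ge c$ for large $n$. The expansion
\[
E'(u^+)-E'(u)=\bar pf'(u)+O(\|p-\bar p\|+\|p\|^2)\quad\text{in }V'
\]
then gives $|\bar p|\le K(\|E'(u^+)\|_*+\|E'(u)\|_*+\sqrt D)$ for large $n$, as required. Next, $|E^+-E|\le\|E'(u)\|_*\|p\|+K\|p\|^2$ is summable. Thus $R_n$ converges, and $a_\infty=s_\infty/\lim R_n$.

For (iii), equation \eqref{eq:s2} gives the recursion used in \cite{CLXY}, in the form
\[
E'(u^+)=(1-a^n)E'(u)+f(u^+)-f(u)-\cG^{-1}\bigl(\tau^{-1}(v^+-v)+\eta v^+\bigr),
\]
with $f$ projected onto zero-mean functions for CSH. The terms after the first are bounded in $L^2$ by $K(\|p\|+\sqrt D)\to0$. Since $|1-a_\infty|<1$, we get $E'(u^n)\to0$ in $L^2$. If $u^{n_j}\to u^*$ in $V$, then $\cL(u^{n_j}-u^*)\to0$ in $L^2$, and elliptic regularity applies.
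\end{proof}

\begin{theorem}[Convergence to stationary points without ratio control]\label{thm:main}
Let Assumption~\ref{ass} hold, let $0<\tau_{\min}\le\tau_{\max}$ be arbitrary, and let $\vartheta\in[\vartheta_0,1)$, where $\vartheta_0<1$ is the data-dependent constant of Lemma~\ref{lem:lower}. Then $\{u^n\}$ is relatively compact in $V$, $E(u^n)$ converges, and along the whole sequence
\[
\|v^n\|\to0,\qquad\|E'(u^n)\|_*\to0,\qquad\operatorname{dist}_V\bigl(u^n,\{u:E'(u)=0\}\bigr)\to0.
\]
More precisely, the following statements hold.
\begin{itemize}
\item[(i)] In case {\rm(C)}, Proposition~\ref{prop:limit} applies, $a_\infty\ge c$, and
\[
\sum_{n=0}^\infty\|E'(u^n)\|_*^2\le\frac K{1-\vartheta},
\]
where $c$ and $K$ depend only on the data.
\item[(ii)] In case {\rm(D)}, either Proposition~\ref{prop:limit} applies, or $u^n$ converges in $H^1$ to one of the global minimizers $\pm1$.
\end{itemize}
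\end{theorem}

\begin{proof}
In case (C), Lemma~\ref{lem:lower} gives $s_n\ge cR_n$, so $s_\infty>0$ and $a_\infty\ge c$. Lemma~\ref{lem:bound} and Proposition~\ref{prop:step} give $s_n^2\le(\tilde r^{n+1})^2+KD_n$, and hence $s_n^2\|E'(u^n)\|_*^2\le KD_n$. Summing and using $\sum_nD_n\le s_0^2/(1-\vartheta)$ proves (i).

In case (D), suppose that $s_\infty=0$. Lemma~\ref{lem:lower} gives $E(u^n)\to0$. Hence $u^n-\bar u^n\to0$ in $H^1$ and $|\bar u^n|\to1$. Since $\|p^{n+1}\|\le Ks_n\to0$, the sign of $\bar u^n$ is eventually constant. This proves (ii). The first assertions follow from (i) and (ii).
\end{proof}

\begin{remark}[Relation to ratio control]
Hypothesis \eqref{eq:ratio} implies $\delta R_n\le s_n\le s_0$ for large $n$, so Proposition~\ref{prop:limit} applies with $a_\infty<2$. That proposition therefore contains both convergence theorems of \cite{CLXY}, for every $\vartheta\in[0,1)$. Conversely, $a^n\le s_0/\inf R<2$ whenever
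\begin{equation}\label{eq:shift}
3C>E(u^0)+\tfrac12\|v^0\|_{\cG^{-1}}^2-4\inf_VE.
\end{equation}
Under \eqref{eq:shift} and $\vartheta\ge\vartheta_0$, Theorem~\ref{thm:main} proves \eqref{eq:ratio} in case (C). It also proves \eqref{eq:ratio} in case (D), unless the iterates converge to a global minimizer.
\end{remark}

\subsection{Convergence to a single stationary point}
Under the assumptions of Proposition~\ref{prop:limit}, rule \eqref{eq:step} makes the step eventually constant if $a_\infty\ne I_{\rm thr}$ or $\tau_{\min}=\tau_{\max}$. The operator $\cT$ below is the counterpart of the stability matrix in \cite{ZZL}. We require only that it be invertible, and the stationary point may be degenerate or a saddle.

\begin{theorem}[Uniqueness of the limit]\label{thm:single}
Suppose that the assumptions of Proposition~\ref{prop:limit} hold, $\eta^n\to\eta_\infty$, and $\tau_n=\tau$ for large $n$. Suppose that, at some cluster point $u^*$,
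\[
\cT=\bigl(4\tau^{-2}+2\eta_\infty\tau^{-1}\bigr)\cG^{-1}+2\cL-a_\infty E''(u^*):V\to V'
\]
is invertible. Then $u^n\to u^*$ in $V$. In case {\rm(C)}, and in case {\rm(D)} with nonconstant $u^*$, we also have $\sum_n\|p^n\|<\infty$ and
\[
\|u^n-u^*\|=\begin{cases}O(\exp(-cn)),&\theta=\frac12,\\ O(n^{-\theta/(1-2\theta)}),&\theta<\frac12.\end{cases}
\]
Here $\theta$ is a \L ojasiewicz--Simon exponent at $u^*$, as in \eqref{eq:LS}, and the constants may depend on the sequence.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:single}.
\end{proof}

\begin{corollary}[A criterion involving only the inputs]
Let $\tau_{\min}=\tau_{\max}=\tau$, let $\eta^n$ converge, and assume \eqref{eq:shift} and $\vartheta\in[\vartheta_0,1)$. Then $u^n$ converges in $V$ to a stationary point, provided $\tau\le\varepsilon$ for GL or $\tau\le\tau_*$ for CSH. Here $\tau_*>0$ depends only on the model, $C$, and $s_0$.
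\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume $s_\infty>0$. Then $0<a_\infty\le s_0/\inf R<2$, and as quadratic forms
\[
\cT\ge4\tau^{-2}\cG^{-1}+(2-a_\infty)\cL-a_\infty f'(u^*).
\]
For GL, testing $E'(u^*)=0$ with $(\pm u^*-1)_+$ gives $|u^*|\le1$. Hence $f'(u^*)\le2\varepsilon^{-2}$, and $\cT$ is coercive for $\tau\le\varepsilon$. For CSH, $0=\ip{E'(u^*)}{u^*}\ge2E(u^*)$, so the stationary points are bounded in $V\subset L^\infty$. Comparing Fourier symbols shows that $\cT$ is coercive for small $\tau$. Theorem~\ref{thm:single} applies.
\end{proof}

\section{An example of stagnation}\label{sec:example}

In this section, we show that \eqref{eq:ratio} cannot simply be deleted from the GL theorem of \cite{CLXY}. In particular, $\vartheta_0$ cannot be chosen independently of the data.

\begin{theorem}[Convergence to a nonstationary state]\label{thm:stall}
Consider the GL model with periodic or Neumann conditions, and fix $\varepsilon,C,\rho,I_{\rm thr}$. There is $\Lambda_0\ge1$ with the following property. Let $\vartheta\in[0,1)$ and $\Lambda\ge\Lambda_0(1-\vartheta)^{-1/2}$, and take
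\[
u^0\equiv\Lambda^{-1},\qquad v^0=0,\qquad\tau_0=\tau_{\max}=\Lambda^3,\qquad\tau_{\min}=\Lambda^{-1},
\]
with either $\eta^n=\Lambda$ or $\eta^n=\Lambda^4/t^n$. Then $u^n$ converges to a constant that is not a stationary point.
\end{theorem}

\begin{proof}
Constants here are independent of $\Lambda$ and $\vartheta$. The iterates are constant in space, so we regard $R(x)=\sqrt{F(x)+C}$ as a function on $\mathbb R$. We have $s_0\le K$, $\tau_1=\Lambda^3$, and $\eta^1=\Lambda$. With $\mu=\Lambda^6/(1+\Lambda^4)$, the first step is
\[
p^1=-\frac{2\mu R(u^0)R'(u^0)}{1+2\mu R'(u^0)^2}.
\]
Since $R'(0)=0$ and $R''(0)<0$, we have $u^1/\Lambda\to c_1:=2R(0)|R''(0)|/(1+2R''(0)^2)>0$ as $\Lambda\to\infty$. Let $\mathcal J=[\frac12c_1\Lambda,\frac32c_1\Lambda]$. For large $\Lambda$, $|u^1-c_1\Lambda|\le\frac14c_1\Lambda$, and on $\mathcal J$ we have $R\ge c\Lambda^2$ and $c\Lambda\le R'\le K\Lambda$.

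Suppose that $u^1,\dots,u^N\in\mathcal J$. For $1\le n\le N$,
\begin{equation}\label{eq:move}
|p^{n+1}|=|\beta_n|/R'(u^n)\le Ks_n/\Lambda,\qquad I^n\le K\Lambda^{-2}.
\end{equation}
For the indices in this range, \eqref{eq:step} gives $\tau_2\le K\Lambda$, $\tau_3\le K/\Lambda$, and $\tau_{n+1}=1/\Lambda$ when $n\ge3$. Let $3\le n\le N$ and $x_n=2\Lambda^4+n$. For both damping choices,
\[
\Lambda^4/x_n\le\tau\eta\le1,\qquad c\le\tau R'(u^n)\le K.
\]
Equation \eqref{eq:s2} gives $\tilde r^2\le KD$, and $\beta^2+(v^+)^2\le K(v^+)^2\le KD/(\tau\eta)$. By Proposition~\ref{prop:step}(i), $D_n\ge c\Lambda^4s_n^2/x_n$, and therefore
\[
s_{n+1}\le(1-M/x_n)s_n,\qquad M:=c(1-\vartheta)\Lambda^4\ge2.
\]
It follows that $x_{n+1}s_{n+1}\le x_ns_n-(M-1)s_n$. Summing gives $\sum_{n=1}^Ns_n\le K/(1-\vartheta)$. By \eqref{eq:move},
\[
\sum_{n=1}^N|p^{n+1}|\le\frac K{(1-\vartheta)\Lambda}\le\frac{c_1\Lambda}4
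\]
if $\Lambda_0$ is large. Thus $u^{N+1}\in\mathcal J$. By induction, the sequence stays in $\mathcal J$ and has finite length. Its limit lies in $\mathcal J$, where $R'>0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the adaptive relaxed SF-SAV-E iterates approach the stationary set for arbitrary step bounds, provided the relaxation weight exceeds a data-dependent threshold below one. Without such a condition, they can stop at a nonstationary state.

We have not evaluated $\vartheta_0$ and do not claim that it is below the value $0.99$ used in the experiments of \cite{CLXY}. Its optimal size remains open, as do resonant CSH boxes with vanishing damping and uniqueness of the limit outside the scope of Theorem~\ref{thm:single}.

\appendix

\section{Proof of Lemma~\ref{lem:gap} in the degenerate case}\label{app:gap}

By Lemma~\ref{lem:bound}, there is an open ball $\mathbb B\subset V$, depending only on the data, that contains all $u^n$ and $u^n+\bar p^{n+1}$ for $\vartheta\ge\frac12$. Let $\partial$ denote differentiation in the direction of the constant function $1$. Thus $b=\partial R$, and we put $h=\partial b$. Let $V_0$ be the zero-mean subspace of $V$. We write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the inner product and norm of $V_0'$, applied to elements of $V'$ by restriction, and set $\nu(u)=\|R'(u)\|_0$. The functions $e,b,h,\nu$ are bounded and Lipschitz on $\mathbb B$.

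The first step uses the quartic potential to couple the mean to the other modes.

\begin{lemma}[A multiplier for the mean]\label{lem:psi}
There are $\gamma>0$ and a Lipschitz function $\psi$ on $\mathbb B$ such that $|\psi|\le K\nu$ and, on every line $\{u+t:t\in\mathbb R\}$,
\[
\partial\psi\ge h+\gamma\qquad\text{at almost every point of }\mathbb B\cap\{|b|<\gamma\sqrt e\}.
\]
\end{lemma}

\begin{proof}
Write $u=m+w$ with $m=\bar u$, and define
\[
\psi_0=2m^2[b]_\nu,\qquad
\psi_1=\|w\|_0^2\,(E'(u),w^2)_0-(w,w^2)_0\,(E'(u),w)_0.
\]
Both functions are Lipschitz and bounded in modulus by $K\nu$. Since $\partial E'(u)=\varepsilon^{-2}(3w^2+6mw)$ in $V_0'$,
\[
\partial\psi_1=3\varepsilon^{-2}\Gamma(w),\qquad\Gamma(w)=\|w\|_0^2\|w^2\|_0^2-(w,w^2)_0^2\ge0.
\]
If $\Gamma(w)=0$, a nontrivial combination of $w$ and $w^2$ is constant. Then $w$ takes at most two values, so $w=0$. The function $\Gamma$ is continuous on $L^4$, and closed balls of $V_0$ are compact in $L^4$. Hence, for each $\zeta>0$, $\Gamma$ has a positive lower bound on $\mathbb B\cap\{\|w\|_{L^4}\ge\zeta\}$.

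Now suppose $\|w\|_{L^4}<\zeta$ and $|b|<\zeta\sqrt e$, with $\zeta$ small. Then $2Rb=f(m)+O(\zeta)$ and $2Rh=f'(m)+O(\zeta)$. Thus $m=O(\zeta)$ or $|m|=1+O(\zeta)$. In the first case, $h\le-c$ and $|\partial\psi_0|\le K\zeta$. In the second case $h\ge c$, and by symmetry we may take $m$ near $1$. The function $z=u-1$ satisfies $\|z\|_{L^4}\le K\zeta$, so
\[
\ip{E'(u)}{z}=\|\nabla z\|_{L^2}^2+\varepsilon^{-2}\int_\Omega(2z^2+3z^3+z^4)\ge c\|z\|^2.
\]
Hence $\sqrt e\le K\|z\|\le K(|b|+\nu)$. For small $\zeta$, this forces $|b|<\nu$, and so $\partial\psi_0=4mb+2m^2h=2h+O(\zeta)$. In both cases, $\partial\psi_0\ge h+c/2$ once $\zeta$ is fixed small enough.

Take $\psi=\psi_0+M\psi_1$, with $M$ so large that $\partial\psi\ge h+1$ where $\|w\|_{L^4}\ge\zeta$. The lemma holds with $\gamma=\min\{\zeta,c/2,1\}$.
\end{proof}

We now prove \eqref{eq:goal}. Let $\kappa\in(0,\frac14]$, to be fixed at the end, and put $\vartheta_2=1-\kappa^2$. The number $\lambda$ will be small in terms of $\kappa$, and the constants $K$ depend on neither. With $\tau=\tau_{\min}$, define
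\begin{gather*}
\Psi=(\tfrac12-\kappa)[b]_{\kappa^2}+\kappa\psi,\qquad y_n=4\tau s_n|b(u^n)|,\\
g_n=e_n-r^n-\tau\bar v^n\Psi(u^n)+(\tfrac12-\kappa)\tau\,[b(u^n)]_{\kappa^2}[\bar v^n]_{y_n}.
\end{gather*}
Then $|g_n-e_n|\le Ks_n$. Consider a step with $s\le\lambda e$, and recall that $s\le K\lambda$.

\smallskip\noindent\emph{Step 1: preliminary bounds.}
Set $\Xi=(\beta^2+D)^{1/2}$ and
\[
D'=D-\tfrac12\omega^2=\tau\eta\|v^+\|_{L^2}^2+\|\nabla p\|_{L^2}^2+\tfrac12\|v^+-v-\omega\|_{L^2}^2.
\]
Testing \eqref{eq:s2} with $1$ and with elements of $V_0$ gives
\begin{equation}\label{eq:mean}
\omega+\tau\eta\bar v^+=-2\tau\tilde rb,\qquad|\tilde r|\nu\le K\sqrt{D'}.
\end{equation}
We also have $\beta=b\bar p+O(\sqrt D)$, $\hat r\le|\tilde r|+\Xi$, and $s\le K(\hat r+|\bar p|)$. Together with \eqref{eq:mean} and \eqref{eq:XY}, these give in turn
\begin{equation}\label{eq:Xi}
|b\bar p|\le K\Xi,\qquad\hat r(|b|+\nu)\le K\Xi,\qquad s|b|\le K\Xi,\qquad\vartheta\Xi^2\le2\hat rX\le2sX.
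\end{equation}
By \eqref{eq:ds}, $s-s^+\le K\kappa^2X$. Consequently,
\[
y^+\le K(\Xi+s\|p\|),\qquad|b|\,|y^+-y|\le K\Xi\|p\|+K\kappa^2X.
\]
Apply these bounds to the last term of $g^+$, and \eqref{eq:gap} to the other terms. This yields
\begin{equation}\label{eq:split}
g^+-g\le-X+A+B_1+B_2+K\kappa^2X,
\end{equation}
where $\hat\omega=(\bar v^+-[\bar v^+]_y)-(\bar v-[\bar v]_y)$ and
\[
A=\ell-\bar p(\Psi^+-\Psi)+K\|p\|(\Xi+s\|p\|),\quad
B_1=-(\tfrac12-\kappa)\tau[b]_{\kappa^2}\hat\omega,\quad
B_2=-\kappa\tau\psi\omega.
\]

\smallskip\noindent\emph{Step 2: the term $A$.}
We claim that $A\le K\kappa^2X$. If $b^2\ge s/\kappa^2$, then \eqref{eq:Xi} gives, for $s\le\kappa^2$,
\[
A\le K(\bar p^2+\Xi^2)\le K\kappa^2\Xi^2/s\le K\kappa^2X.
\]
Suppose instead that $b^2<s/\kappa^2$. On the segment from $u$ to $u+\bar p$, we have $|b|\le\sqrt s/\kappa+Ks$ and $e\ge(\lambda^{-1}-K)s$. For small $\lambda$, it follows that $|b|<\min\{\kappa^2,\gamma\sqrt e\}$ there. Lemma~\ref{lem:psi} gives $\partial\Psi\ge\frac12h+\kappa\gamma$ almost everywhere on this segment. Since $\Psi$ is Lipschitz and $\|p-\bar p\|\le K\Xi$,
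\[
\bar p(\Psi^+-\Psi)\ge\bigl(\tfrac12h(u)+\kappa\gamma-Ks\bigr)\bar p^2-K|\bar p|\Xi.
\]
Taylor's formula gives $\ell\le\frac12h(u)\bar p^2+K(s\bar p^2+|\bar p|\Xi+\Xi^2)$. Hence, for small $\lambda$,
\[
A\le-(\kappa\gamma-Ks)\bar p^2+K|\bar p|\Xi+K\Xi^2\le K\Xi^2/\kappa\le KsX/\kappa\le K\kappa^2X.
\]

\smallskip\noindent\emph{Step 3: the terms $B_1$ and $B_2$.}
Both vanish if $\hat r=0$, so let $\hat r>0$. We first check that
\begin{equation}\label{eq:dead}
-\tau\tilde r[b]_{\kappa^2}\hat\omega\le\tfrac12\omega^2+\tfrac14D'.
\end{equation}
The map $x\mapsto x-[x]_y$ is nondecreasing and $1$-Lipschitz, so $[b]_{\kappa^2}\hat\omega=\chi b\omega$ with $\chi\in[0,1]$. By \eqref{eq:mean}, the left-hand side of \eqref{eq:dead} is $\frac\chi2(\omega^2+\tau\eta\bar v^+\omega)$. This proves \eqref{eq:dead} if $\bar v^+\omega\le\frac12(\bar v^+)^2$. Otherwise $\bar v^+$ and $\omega$ have the same sign, and
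\[
\max\{|\bar v^+|,|\bar v|\}\le2|\omega|\le4\tau|\tilde rb|\le y.
\]
Then $\hat\omega=0$, and \eqref{eq:dead} holds again.

Since $\hat r=\tilde r+X$ and $|\omega|\le K\hat r$, inequality \eqref{eq:dead} gives
\[
\hat rB_1\le(\tfrac12-\kappa)(\tfrac12\omega^2+\tfrac14D')+K\kappa^2\hat rX.
\]
By \eqref{eq:mean}, $\nu|\omega|\le K\nu(\sqrt{D'}+|\tilde rb|)\le K(\nu+|b|)\sqrt{D'}$. Hence \eqref{eq:Xi} yields
\[
\hat rB_2\le K\kappa\Xi\sqrt{D'}\le\tfrac18D'+K\kappa^2\hat rX.
\]
We add these bounds and use $\kappa\le\frac14$, $\vartheta D\le2\hat rX$, and $\vartheta\ge1-\kappa^2$:
\[
B_1+B_2\le(\tfrac12-\kappa)D/\hat r+K\kappa^2X\le(1-2\kappa+K\kappa^2)X.
\]

Inserting Steps 2 and 3 in \eqref{eq:split} gives $g^+-g\le-(2\kappa-K\kappa^2)X$. Fix $\kappa$ with $K\kappa\le1$, and then fix $\lambda$. We obtain $g^+-g\le-\kappa X\le-\kappa D/(4s)$, which is \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

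Constants here may depend on the sequence. We use the following form of \cite[Theorem 1]{FM}. Let $E$ be analytic on a Banach space $V$ with a continuous definite embedding $V\subset V'$. If $E'(u^*)=0$ and $E''(u^*):V\to V'$ is Fredholm of index zero, then for some $\theta\in(0,\frac12]$,
\begin{equation}\label{eq:LS}
|E(u)-E(u^*)|^{1-\theta}\le K\|E'(u)\|_*\qquad\text{for $u$ near $u^*$.}
\end{equation}
In our setting, the embedding is given by the $L^2$ pairing, $E$ is a continuous polynomial, and $E''(u^*)$ is a compact perturbation of $\cL+\cG^{-1}$. Thus \eqref{eq:LS} holds.

We first treat case (C), and case (D) with nonconstant $u^*$. Set
\begin{gather*}
\cB=\eta_\infty\tau^{-1}\cG^{-1}+\cL,\qquad\cA=\tau^{-2}\cG^{-1}+\tfrac12\cB,\qquad z^j=\tfrac12(p^{j+1}+p^j),\\
P_n=\sum_{j=n}^{n+4}\|p^j\|,\qquad N_n=\Bigl(\sum_{j=n}^{n+3}\ip{\cB z^j}{z^j}\Bigr)^{1/2}.
\end{gather*}
Then $\cA$ is coercive and $\cT=4\cA-a_\infty E''(u^*)$. Below, $o(P_n^k)$ denotes a term bounded by an arbitrarily small multiple of $P_n^k$, provided $n$ is large and $u^n$ is close to $u^*$.

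For $n\le j\le n+3$, equation \eqref{eq:s2} gives $\|E'(u^j)\|_*\le KP_n$ and
\begin{equation}\label{eq:rec}
\cA(p^{j+1}-p^j)+\cB z^j+a_\infty E'(u^j)=o(P_n).
\end{equation}
Define
\[
H_n=\tfrac12\ip{\cA p^n}{p^n}+a_\infty\bigl(E(u^n)-E(u^*)-\tfrac12\ip{E'(u^n)}{p^n}\bigr).
\]
By Proposition~\ref{prop:limit}, $H_n\to0$. Test \eqref{eq:rec} with $z^j$, apply the trapezoidal rule to $E(u^{j+1})-E(u^j)$, and sum over $j$. This gives
\begin{equation}\label{eq:H}
H_{n+4}-H_n=-N_n^2+o(P_n^2).
\end{equation}

We next show that $P_n\le KN_n$. Subtracting consecutive equations \eqref{eq:rec} gives, for $n+1\le j\le n+3$,
\begin{equation}\label{eq:diff}
\cA(p^{j+1}-2p^j+p^{j-1})+\cB(z^j-z^{j-1})+a_\infty E''(u^*)p^j=o(P_n).
\end{equation}
We claim that
\begin{equation}\label{eq:z}
\|z^{n+1}\|+\|z^{n+2}\|\le KN_n+o(P_n).
\end{equation}
In case (C), this follows from the coercivity of $\cB$. In case (D), $\|z^j-\bar z^j\|\le KN_n$. Averaging two consecutive equations \eqref{eq:diff} gives, for $j=n+1,n+2$,
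\[
\cA(z^{j+1}-2z^j+z^{j-1})+\tfrac12\cB(z^{j+1}-z^{j-1})+a_\infty E''(u^*)z^j=o(P_n).
\]
Since $u^*$ is nonconstant, so is $f'(u^*)$. Choose $\phi\in V$ of zero mean with $\ip{f'(u^*)}{\phi}=1$. The operators $\cA$ and $\cB$ map constants to constants, so testing with $\phi$ yields $|\bar z^j|\le KN_n+o(P_n)$. This proves \eqref{eq:z}.

For $j=n+2$, equation \eqref{eq:diff} reads
\[
\cT p^{n+2}=2\cA(z^{n+2}+z^{n+1})+\cB(z^{n+2}-z^{n+1})+o(P_n).
\]
Thus $p^{n+2}$ is bounded by $KN_n+o(P_n)$, and by \eqref{eq:z} so are $p^{n+1}$ and $p^{n+3}$. The other two equations \eqref{eq:diff}, together with $\|\cB z^j\|_*\le KN_n$, give the same bound for $p^n$ and $p^{n+4}$. Hence $P_n\le KN_n$.

By \eqref{eq:H} and \eqref{eq:LS}, there is $\zeta>0$ such that, for large $n$ with $\|u^n-u^*\|<\zeta$,
\[
cP_n^2\le H_n-H_{n+4}\le KP_n^2,\qquad\max\{|H_n|,|H_{n+4}|\}^{1-\theta}\le KP_n.
\]
With $\varphi(x)=\operatorname{sgn}(x)|x|^\theta$, these inequalities imply
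\begin{equation}\label{eq:length}
P_n\le K\bigl(\varphi(H_n)-\varphi(H_{n+4})\bigr).
\end{equation}
Choose $n_0$ large with $\|u^{n_0}-u^*\|<\zeta/2$ and $2K\sup_{n\ge n_0}|H_n|^\theta<\zeta/2$. Summing \eqref{eq:length} shows by induction that $\|u^{n_0+4k}-u^*\|<\zeta$ for all $k$. Therefore $\sum_n\|p^n\|<\infty$ and $u^n\to u^*$.

Along $n=n_0+4k$, the numbers $H_n$ decrease to zero and satisfy
\[
H_n-H_{n+4}\ge cH_n^{2-2\theta},\qquad\sum_{j>n}\|p^j\|\le KH_n^\theta.
\]
The first inequality gives geometric decay of $H_n$ if $\theta=\frac12$, and $H_n=O(n^{-1/(1-2\theta)})$ otherwise. The second then gives the stated rates.

It remains to consider case (D) with constant $u^*$. If the cluster set contained another point, then by connectedness it would contain points different from $u^*$ and arbitrarily close to it. There are only three constant stationary points, so one of these cluster points would be nonconstant, with $\cT$ still invertible. The argument above would give convergence to that point, a contradiction. Hence $u^n\to u^*$. \qed

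\end{document}
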